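# A Rooted-Star Proof of the Mixed CG-DFF Bound for `Capacitated` *p*-`Median`

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porumbel and Goncalves used Dual Feasible Functions (DFFs) to construct dual solutions for the Column Generation (CG) model of `Capacitated` *p*-`Median` with symmetric non-negative distances. Their main theorem gives three conditions under which such a solution is feasible. We give a shorter proof under the same hypotheses. We view a cluster as a star and root it at the client with the smallest nearest-neighbour distance; every other client is then paid for by its parent edge. This removes the case analysis on the position of the median and the redistribution of distances used in the original proof. It also explains the coefficient $\frac{k}{k+1}$ in the theorem, which cannot be increased in general.

**Keywords:** Dual Feasible Functions, Column Generation, Lower Bounds, *p*-Median, Rooted Trees

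## 1. Introduction

Dual Feasible Functions (DFFs) originate in the analysis of `Bin-Packing` and are now a standard source of lower bounds for cutting and packing; see, in order of appearance, [6, 8, 5], the survey [3] and the book [1]. For a capacity $Q>0$ and quantities $q_1,\dots,q_n\in[0,Q]$, the defining property of such a function $f:[0,1]\to[0,1]$ is

$$\sum_{i=1}^n a_iq_i\le Q\quad\Longrightarrow\quad\sum_{i=1}^n a_i f\!\left(\frac{q_i}{Q}\right)\le 1\qquad(a_1,\dots,a_n\in\mathbb Z_+).\tag{$\star$}$$

A DFF satisfies $(\star)$ for all quantities, while a *data-dependent* DFF (DDFF) need only satisfy it for the given ones. We write (D)DFF when either will do.

If all columns of a Column Generation (CG) model have cost 1, then $(\star)$ says that the values $f(q_i/Q)$ form a feasible dual solution. Porumbel and Goncalves [10] extended this idea to columns whose costs are sums of distances. Their main result [10, Theorem 1] concerns `Capacitated` *p*-`Median`. It gives each small client a DFF term plus a fraction $\frac{k}{k+1}$ of the distance to its nearest neighbour. The difficulty is that a client located at its own median may be served for free, so its distance term has to be covered by the rest of the cluster.

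The proof in [10], the only earlier one we know of, handles this by distinguishing whether the median is one of the small clients of the cluster. If it is, the proof isolates that client and transfers to it a share of every other client's distance. We instead root the star of the cluster at the client that is cheapest to leave unpaid, after which the position of the median no longer matters. Charging each non-root vertex to its parent edge is a classical way to bound the length of a tree, familiar from Edmonds' arborescence algorithm [4]. Our contribution is to apply it here. The routine steps, namely splitting off the large clients and applying $(\star)$, are the same as in [10]. No external result is used in the proof.

Section 2 states and proves the theorem, and then discusses its coefficient and a variant. For completeness, Section 3 verifies the other theorem of [10], on routing. Section 4 concludes.

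## 2. The DFF Bound for `Capacitated` *p*-`Median`

### 2.1. Problem Definition and Set-Covering Model

Let $V=[1..n]$, with distances $d_{ij}=d_{ji}\in[0,\infty]$. We assume neither the triangle inequality nor $d_{ii}=0$. Vertex $i$ hosts $b_i$ clients, each requesting a quantity $q_i\in[0,Q]$. For a vector $\mathbf v$ and a set $S\subseteq V$, we write $v(S)=\sum_{i\in S}v_i$.

A *cluster* is a set $S\subseteq V$, and it is *feasible* if $q(S)\le Q$. Its cost is

$$c(S)=\min_{m\in V}\sum_{i\in S}d_{im}.$$

A vertex $m$ attaining this minimum is a *median* of $S$; it may lie outside $S$. The problem is to cover each vertex $i$ at least $b_i$ times with at most $p$ feasible clusters, at minimum total cost. The dual of the linear relaxation is

$$\begin{array}{ll}\max\ \mathbf b^\top\mathbf y-p\mu\\[2pt] y(S)\le\mu+c(S)&\text{for every feasible cluster }S,\\[2pt] \mathbf y\ge\mathbf 0,\ \mu\ge0.\end{array}\tag{2.1}$$

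This is program (2.3b) of [10] in set notation. Closely related CG models were studied earlier by Ceselli [2] and by Lorena and Senne [7]. By weak duality, every feasible solution of (2.1) gives a lower bound for the problem.

### 2.2. The Mixed CG-DFF Bound

Fix an integer $k\ge1$ and a (D)DFF $f$, and put

$$V_k=\Big\{i\in V:\ q_i\le\frac Qk\Big\},\qquad \overline{V_k}=V\setminus V_k,\qquad \varphi_i=f\!\left(\frac{q_i}{Q}\right),\qquad \delta_i=\min_{j\ne i}d_{ij}.$$

The nearest-neighbour distance $\delta_i$ is written $d_{i,m(i)}$ in [10]. For $i\in V_k$ it must be finite for the dual value below to be defined. By $(\star)$, every feasible cluster $S$ has $\varphi(S)\le1$.

**Theorem 1** (Porumbel and Goncalves [10, Theorem 1]). *Let $\alpha,\mu\ge0$, let $y_j\ge0$ be arbitrary for $j\in\overline{V_k}$, and set*

$$y_i=\alpha\varphi_i+\frac{k}{k+1}\,\delta_i\qquad\text{for } i\in V_k.\tag{2.2}$$

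*Then $(\mathbf y,\mu)$ is feasible in (2.1), provided that*

$$\alpha\le\mu,\tag{2.3}$$

$$y(U)\le\mu+c(U)\qquad\text{for all }U\subseteq V_k\text{ with }|U|\le k,\tag{2.4}$$

$$y(W)\le c(W)\qquad\text{for all feasible }W\subseteq\overline{V_k}.\tag{2.5}$$

Conditions (2.3)–(2.5) are exactly conditions (2.10)–(2.12) of [10].

*Proof.* Clearly $\mathbf y\ge\mathbf 0$. Let $S$ be a feasible cluster, and put $U=S\cap V_k$ and $W=S\cap\overline{V_k}$. Both sets are feasible. Since a median of $S$ can serve both, $c(U)+c(W)\le c(S)$. By (2.5), it therefore suffices to show that $y(U)\le\mu+c(U)$. For $|U|\le k$ this is (2.4), so let $|U|\ge k+1$.

Joining a median $m$ of $U$ to each vertex of $U\setminus\{m\}$ gives a star of length at most $c(U)$. **Root this star at a vertex $h\in U$ with the smallest $\delta_h$.** Every $i\in U\setminus\{h\}$ then has its own parent edge, of length at least $\delta_i$. As $\delta_h$ is the smallest of at least $k+1$ non-negative terms of $\delta(U)$, we get

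$$c(U)\ \ge\ \delta(U)-\delta_h\ \ge\ \frac{k}{k+1}\,\delta(U).\tag{2.6}$$

Adding $\mu\ge\alpha\ge\alpha\varphi(U)$ gives $\mu+c(U)\ge y(U)$. $\square$

The proof shows where the coefficient comes from. A tree pays for all its vertices except the root, and we can choose a root that carries at most a fraction $\frac1{k+1}$ of $\delta(U)$.

No larger coefficient $\theta$ can replace $\frac{k}{k+1}$ in (2.2) for all instances. To see this, take $n=k+1$ vertices with $q_i=\frac{Q}{k+1}$, $d_{ii}=0$ and $d_{ij}=1$ for $i\neq j$. Let $f$ be the identity and let $\alpha=\mu=k(k+1)\theta$. Then $V_k=V$ and $y_i=(k+1)\theta$ for every $i$. Any set $U$ with $|U|\le k$ has $y(U)\le\mu$, so (2.3)–(2.5) hold. But $V$ is a feasible cluster of cost $k$, and its dual constraint reads $\mu+(k+1)\theta\le\mu+k$. This forces $\theta\le\frac{k}{k+1}$.

Inequality (2.6) also yields the variant of the theorem that shares $\mu$ between small and large clients.

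**Corollary 1** ([10, Corollary 1]). *Theorem 1 remains true if the right-hand sides of (2.4) and (2.5) are replaced by $\mu\varphi(U)+c(U)$ and $\mu\varphi(W)+c(W)$, respectively.*

*Proof.* Split a feasible cluster $S$ into $U$ and $W$ as before. We have $y(U)\le\mu\varphi(U)+c(U)$: by hypothesis if $|U|\le k$, and by (2.6) and $\alpha\le\mu$ otherwise. Adding the hypothesis on $W$ gives $y(S)\le\mu\varphi(S)+c(S)\le\mu+c(S)$. $\square$

## 3. The DFF Bound for `Distance Constrained General Routing`

The second theorem of [10] needs no tree argument. The proof below is the original one in condensed form, and we claim no novelty for it.

### 3.1. Problem Definition and Dual Constraints

In `General Routing` [9], both the vertices and the edges of a graph $(V,E)$ may require service. Each $\ell\in V\cup E$ has a quantity $q_\ell\in[0,Q]$, and each edge $j$ has a length $d_j\in[0,D]$, where $D>0$. A route $\mathbf a$ serves each $\ell$ a number $a_\ell\in\mathbb Z_+$ of times and traverses each edge $j$ a number $a_j^{\mathtt{tr}}\ge a_j$ of times. Every feasible route satisfies

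$$\sum_{\ell\in V\cup E}a_\ell q_\ell\le Q\qquad\text{and}\qquad\sum_{j\in E}a_jd_j\le D.$$

Its cost is $d_a=F+\sum_{j\in E}a_j^{\mathtt{tr}}d_j$, where $F$ is the fixed cost of a vehicle. A non-negative pair $(\mathbf y,\mu)$ is dual feasible if $\mathbf a^\top\mathbf y\le\mu+d_a$ for every feasible route.

### 3.2. Feasible Dual Solutions

**Theorem 2** ([10, Theorem 2]). *Let $f_q$ be a (D)DFF for the quantities and capacity $Q$, and let $f_d$ be a (D)DFF for the edge lengths and capacity $D$. If $\alpha,\beta,\mu\ge0$ and $\alpha+\beta\le F+\mu$, then the values*

$$y_i=\alpha f_q\!\left(\frac{q_i}{Q}\right)\quad(i\in V),\qquad y_j=d_j+\alpha f_q\!\left(\frac{q_j}{Q}\right)+\beta f_d\!\left(\frac{d_j}{D}\right)\quad(j\in E)$$

*form, together with $\mu$, a feasible dual solution.*

*Proof.* The values are non-negative. For a feasible route, applying $(\star)$ to $f_q$ and to $f_d$ gives

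$$\mathbf a^\top\mathbf y\ \le\ \sum_{j\in E}a_jd_j+\alpha+\beta\ \le\ \sum_{j\in E}a_j^{\mathtt{tr}}d_j+F+\mu\ =\ d_a+\mu.\qquad\square$$

## 4. Conclusions

For symmetric non-negative distances, the mixed CG-DFF bound of [10] rests on one fact about trees: a cluster costs at least the sum of its nearest-neighbour distances, less the smallest of them. This fact follows by rooting a star, and it accounts for both the threshold $|U|\le k$ and the coefficient $\frac{k}{k+1}$. Since the hypotheses are unchanged, the pricing algorithms and numerical bounds of [10] are unaffected.
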